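# Detecting concomitant extremes between regions in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering methods for extremes divide a domain into regions that are meant to be independent, and the Sum of Extremal COefficients (SECO) measures the dependence that remains. Its empirical version saturates when the dimension $d$ exceeds the sample size $n$. We determine when this dependence can nevertheless be detected. For max-infinitely divisible laws with unknown margins, and $G$ regions of $p$ variables, the smallest detectable SECO is
$$d\,\min\big\{1,\;n^{-1/2}\max(1,p/n)\big\},\qquad d=Gp,$$
up to logarithmic factors. A rank test attains this rate in $O(nd)$ operations, with no logarithmic loss and no restriction on $d$. Thus the total dimension is no obstacle. The obstacle is the size of a region, and its critical order is $n^{3/2}$. It disappears when the margins are known. It persists for exactly max-stable laws, where we locate it between $n^{3/2}$ and $n^{2+o(1)}$.

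**Keywords:** Extremes, High dimensional models, Minimax testing, Ranks, Variable clustering.

## Introduction

Storms and floods are most costly when they strike several regions at once. Large gridded datasets make it possible to study such events, but they are too large to be modelled in one piece. A common strategy is to cut the domain into regions and treat each separately. This is justified only if little extremal dependence is left between the regions, and that must be checked from a record which often has far fewer dates than variables.

**Considered problem.** Boulin et al. (2023a) formalised the strategy through Asymptotic Independent (AI) block models. They measure the dependence left by a partition with the SECO, which is the sum of the extremal coefficients of the blocks minus that of the whole vector. Boulin et al. (2023b) applied it to European precipitation and wind, with $10556$ pixels and $n=6655$ days. They observed that an empirical extremal coefficient based on $k$ extremes cannot exceed $n/k$. They concluded that the usual estimators cannot detect asymptotic independence when $d>n$, and singled out this regime as a major difficulty. We ask whether any procedure can detect it, and how small a SECO can be distinguished from zero.

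**Related literature.** The SECO of a max-stable vector vanishes exactly when the blocks are independent (Ferreira, 2011). Dombry and Eyi-Minko (2012) bound the $\beta$-mixing coefficient between two blocks in terms of the same quantity. Testing independence for a bivariate extreme value law is classical (Tawn, 1988), and empirical extremal coefficients are well understood in fixed dimension (Einmahl et al., 2012). Bücher et al. (2026) obtain simultaneous inference for exponentially many low-dimensional margins. Their expansion for a $d$-variate coefficient has a remainder $d/\sqrt k$, so it does not cover the SECO of large regions.

Outside extreme value theory, Leung and Drton (2018), Drton et al. (2020) and Bücher and Pakzad (2024) study rank tests of independence between many scalar variables. Bao et al. (2014) and Dette and Dörnemann (2020) treat blocks through sample covariance matrices. Optimality in this literature is expressed through correlation matrices, whereas a large SECO is compatible with uniformly tiny pairwise correlations. To our knowledge, the detection boundary for the SECO in high dimension has not been determined.

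**Proposed methodology.** Our test discounts the exceedances in a region geometrically, which prevents saturation. It then correlates two random halves of the regions. For single variables this is in the spirit of the coefficient of concordance of Kendall and Babington Smith (1939). The analysis rests on the covariance identity for Poisson processes.

For the converse, we construct dependence that is present at every extreme level and yet is nearly invisible in the ranks. At moderate levels it is masked by fluctuations within regions. At the most extreme levels, a tail dependent copula with prescribed conditional moments gives exactly the same rank distribution as independence, provided that the simultaneous extremes form a forest. Moment matching is a standard device for lower bounds (Lepski et al., 1999). The reduction to ranks adapts the Ramsey argument of Moran et al. (1985).

**Structure of the paper.** Section 1 describes the model and the test. Section 2 gives the detection boundary and its consequences for clustering. Section 3 lists what remains open. Proofs are in Appendices A to D. The letters $c,C$ denote positive constants, which are universal unless they carry a subscript naming a parameter.

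## 1. A testing algorithm for concomitant extremes

### 1.1 A measure of dependence between regions

Let $\mathbf Z=(Z^{(1)},\dots,Z^{(d)})$ have law $F$ and continuous margins $F^{(j)}$. We call the indices $j$ *sites*. The variables $E^{(j)}=-\ln F^{(j)}(Z^{(j)})$ are standard exponential, and their small values correspond to extremes.

**Condition $\mathcal A$.** The law $F$ is max-infinitely divisible, that is, $F^s$ is a distribution function for every $s>0$.

This class contains all laws with an extreme value copula, all maxima of a Poisson number of independent events, and models whose dependence weakens in the tail (Huser et al., 2021). Under Condition $\mathcal A$, the vector $\mathbf E$ is distributed as the componentwise minimum of a Poisson process on $(0,\infty]^d\setminus\{\boldsymbol\infty\}$. Its intensity $\mu$ satisfies $\mu\{y_j\le x\}=x$ (Balkema and Resnick, 1977; Resnick, 1987, Chapter 5). We call its points *storms*.

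Let $O=\{O_1,\dots,O_G\}$ be a partition of the sites, with $G\ge2$. For a level $t>0$, set
$$\theta_t(A)=-\frac1t\ln \mathbb P\Big\{\min_{j\in A}E^{(j)}>t\Big\},\qquad \mathrm{SECO}_t(O)=\sum_{g=1}^G\theta_t(O_g)-\theta_t(\{1,\dots,d\}).$$
If $\mathbf Z$ has a stable tail dependence function, these converge as $t\to0$ to the extremal coefficient and to the SECO. For an extreme value copula they do not depend on $t$.

Let $\nu_t(y)$ be the number of blocks containing a site with $y_j\le t$. Under Condition $\mathcal A$,
$$t\,\mathrm{SECO}_t(O)=\int(\nu_t(y)-1)_+\,\mu(dy),\tag{1}$$
and $0\le \mathrm{SECO}_t(O)\le d$. A *cross pair* is a pair of sites $\{a,b\}$ in different blocks. We write $\chi_t(a,b)=t^{-1}\mu\{y_a\le t,\,y_b\le t\}$.

**Definition 1 (Detection boundary).** Let $O$ consist of $G$ blocks of $p$ sites. We observe $n$ independent copies of a vector $\mathbf Z$ satisfying Condition $\mathcal A$, with unknown continuous margins. Consider
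$$H_0:\ \text{the blocks are independent},\qquad H_1(S):\ \mathrm{SECO}_t(O)\ge S\ \text{ for all }t\in(0,1].$$
The boundary $S^*=S^*(n,G,p)$ is the infimum of the $S$ for which some test has maximal type I error plus maximal type II error at most $1/2$.

For extreme value copulas, this is the test of $\mathrm{SECO}(O)=0$ against $\mathrm{SECO}(O)\ge S$. In general, requiring dependence at all levels excludes alternatives that are undetectable merely because their dependence starts beyond the range of the data. Nothing further is assumed within the blocks.

### 1.2 Testing a partition

In this subsection, the blocks have at most $p$ sites and may have different sizes. Put $h(w)=w/\sqrt{G+w^2}$.

**Algorithm (RICE).** *Rank-based Independence Check for Extremes, at level $\alpha\in(0,1)$.*

1. Set
$$k=\lceil 6\ln(24/\alpha)\rceil,\quad m=\min(\lfloor n/2\rfloor,2kp),\quad t=\frac k{2m},\quad q=\frac1{4pt}.$$
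2. At each site, take as threshold the $k$th largest of the first $m$ observations.
3. For $i>m$, let $N_{ig}$ be the number of sites of $O_g$ at which $\mathbf Z_i$ exceeds the threshold. Set $f_{ig}=(1-q)^{N_{ig}}$, with $0^0=1$.
4. Form $n'=\lfloor(n-m)/2\rfloor$ disjoint pairs $(i,i')$ of these observations. For each pair, draw an independent uniform subset $I$ of $\{1,\dots,G\}$ and compute
$$W_1=\sum_{g\in I}(f_{ig}-f_{i'g}),\qquad W_2=\sum_{g\notin I}(f_{ig}-f_{i'g}),\qquad V=h(W_1)h(W_2).$$
5. Reject if the average $\bar V$ exceeds $u=\sqrt{2\ln(2/\alpha)/n'}$.

The score $f_{ig}$ is the probability of seeing no exceedance in $O_g$ when each site is retained with probability $q\le1$. This thinning keeps the expected number of exceedances bounded, however large the region. A storm joining two regions survives it with probability at least $q^2$.

**Theorem 1.** *Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent copies of $\mathbf Z$, with $n\ge4k$.*

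*(i) If the blocks are independent, then $\mathbb P\{\bar V>u\}\le\alpha/2$.*

*(ii) Under Condition $\mathcal A$, with probability at least $1-\alpha$,*
$$\mathrm{SECO}_t(O)\le C\,Gp^2t\,(\bar V+u).$$
*In particular, the test rejects with probability at least $1-\alpha$ whenever*
$$\mathrm{SECO}_t(O)\ge C\,Gp\,\sqrt{\frac kn}\,\max\Big(1,\frac{kp}n\Big).\tag{2}$$

*(iii) Under Condition $\mathcal A$, with probability at least $1-\alpha$,*
$$\bar V\le u+\frac{1+\ln d}{2Gp^2t}\sum_{\text{cross pairs}}\chi_{t'}(a,b),\qquad t'=8t(1+\ln d).$$

Part (ii) is an upper confidence bound for the SECO, valid in every dimension. Part (iii) shows that the test, with $2u$ in place of $u$, tolerates residual dependence between blocks as long as $\sum\chi_{t'}(a,b)\le 2Gp^2tu/(1+\ln d)$.

**Remark 1.** Strong dependence within regions helps. Suppose that $\theta_x(O_g)\le\bar\theta$ for all $g$ and $x$, and that $\tilde p=\lceil\bar\theta(1+\ln p)\rceil\le n/(4k)$. Then (i) and (ii) hold with $\tilde p$ in place of $p$, both in the algorithm and in the bounds. This is proved in Appendix A.

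**Remark 2.** For a stationary $\beta$-mixing sequence, keep every $\ell$th observation. The resulting sample is within total variation distance $(n/\ell)\beta(\ell)$ of an independent one. Theorem 1 then holds with $\lfloor n/\ell\rfloor$ in place of $n$, and with this amount added to each error probability.

## 2. The limits of detection

### 2.1 The detection boundary

Let $d=Gp$ and
$$r(n,G,p)=d\,\min\Big\{1,\ \frac{\max(1,p/n)}{\sqrt n}\Big\}.$$
Our main result is that no test improves on Algorithm (RICE) by more than logarithmic factors.

**Theorem 2.** *For all $n\ge2$, $G\ge2$ and $p\ge1$,*
$$\frac{c\,r(n,G,p)}{\ln^{5/2}(nd)}\le S^*(n,G,p)\le C\,r(n,G,p).$$
*Moreover, as $n\to\infty$:*

*(i) if $p=o(n^{3/2})$, then $S^*=o(d)$, whatever the number of blocks;*

*(ii) if $p\ge n^{3/2+\delta}$ and $d\le n^A$ for fixed $\delta,A>0$, then eventually $S^*\ge c_{\delta,A}\,d$.*

*The lower bounds remain true when both hypotheses are restricted to laws having a stable tail dependence function.*

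There are therefore three regimes. For $p\le n$, the ratio $\mathrm{SECO}/d$ is detectable at the parametric rate $n^{-1/2}$. For $n\le p\le n^{3/2}$, the rate deteriorates to $p/n^{3/2}$. Beyond this range, regions can share a fixed proportion of their extremes, at every level, without any test detecting it reliably.

### 2.2 Known margins and max-stable laws

Let $S^*_{\rm kn}$ be the boundary when the margins are known. Let $S^*_{\rm ms}$ be the boundary when the margins are unknown and both hypotheses are restricted to extreme value copulas.

**Theorem 3.** *Let $n\ge2$, $G\ge2$ and $p\ge1$.*

*(i) With or without the restriction to extreme value copulas,*
$$\frac{c\,d}{\sqrt n\,\ln(nd)}\le S^*_{\rm kn}\le\frac{C\,d}{\sqrt n}.$$

*(ii) For every $\delta\in(0,1/2)$,*
$$c_\delta\, d\,\min\Big\{1,\ \frac{\max(1,p/n)^{1/2-\delta}}{\sqrt n\,\ln(nd)}\Big\}\le S^*_{\rm ms}\le C\,r(n,G,p).$$

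By (i), the factor $\max(1,p/n)$ in Theorem 2 is the price of unknown margins. By (ii), the test is also optimal among max-stable laws when $p\le n$, up to one logarithm. Max-stability does not remove the barrier: for $d$ polynomial in $n$, the critical block size lies between $n^{3/2}$ and $n^{2+o(1)}$.

### 2.3 Choosing the clustering threshold

The algorithms of Boulin et al. (2023a,b) return a partition $\hat O(\tau)$ for each threshold $\tau$ in a grid $\Delta$. These authors select $\tau$ by minimising the empirical SECO. Theorem 1 and a union bound give a rule that is unaffected by saturation.

**Corollary 1.** *Assume Condition $\mathcal A$. Let the partitions $\hat O(\tau)$, $\tau\in\Delta$, be computed from an independent sample. Apply Algorithm (RICE) to each at level $\alpha/|\Delta|$, with $n\ge4k$, and accept one-block partitions by convention. With probability at least $1-2\alpha$, every candidate with independent blocks is accepted, and every accepted candidate has $\mathrm{SECO}_t$ at most the right-hand side of (2), computed with its own $G$, $p$ and $t$.*

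One may then keep the accepted partition with the most blocks. No separation between clusters is assumed.

## 3. Conclusion and perspectives

Having more variables than observations does not prevent one from checking that regions have independent extremes. What matters is the size of the regions. With unknown margins the check is possible up to size $n^{3/2}$, and a simple rank test is nearly optimal throughout this range.

Several questions remain open. For exactly max-stable laws with $p>n$, our bounds do not match, and the critical exponent is only known to lie in $[3/2,2]$. We have not determined the logarithmic factors in Theorem 2. Finally, the constant produced by our proof of Theorem 1(ii) is very large. The test does not use it, but a practical confidence bound would require a sharper value.

## Appendix A. Guarantees for the test

Let $\eta$ be a Poisson process with finite intensity $\lambda$, and write $D_zF(\eta)=F(\eta+\delta_z)-F(\eta)$. Obtain $\eta_v$ by keeping each point of $\eta$ with probability $v$ and adding an independent Poisson process of intensity $(1-v)\lambda$. Then $\eta_v$ has the law of $\eta$. For bounded $F,F'$, the covariance identity (Last and Penrose, 2018, Chapter 20) states that
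$$\mathrm{Cov}(F,F')=\int_0^1\!\!\int\mathbb E\big[D_zF(\eta)\,D_zF'(\eta_v)\big]\,\lambda(dz)\,dv.\tag{3}$$
In particular, two decreasing functionals are nonnegatively correlated.

First fix the thresholds. On the exponential scale they are numbers $T_j>0$, and an exceedance is the event $E^{(j)}<T_j$. Let $f_g$ be the score of block $g$ for one observation, and put
$$\zeta_j=f_g\,\mathbf 1\{E^{(j)}\ge T_j\},\qquad j\in O_g.$$
Call $j$ *good* if $T_j>t$ and $\mathbb E\zeta_j\ge e^{-4}$. For a storm $y$, select the first site with $y_j\le t$ in each block that has one. Let $\kappa(y)\le\nu_t(y)$ be the number of selected sites that are good.

**Lemma 1.** *Under Condition $\mathcal A$, for fixed thresholds,*
$$\mathbb EV\ge c\,\min\Big\{1,\ \frac{q^2}G\int\kappa\,\mathbf 1\{\kappa\ge2\}\,d\mu\Big\}.$$

*Proof.* Let $\eta$ consist of the storms of the two paired observations that cause an exceedance, marked by their observation. Its intensity is finite. Given $I$, both $W_1$ and $W_2$ are symmetric, so odd functions of them are centred. Adding a storm moves $W_1$ and $W_2$ in the same direction. The integrand in (3) is therefore nonnegative for nondecreasing functions of $W_1$ and $W_2$.

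Set $\varepsilon=e^{-8}/16$ and $M^2=8G/\varepsilon$. Let $h_M(w)$ be $w/M$ truncated to $[-1,1]$. The increments of $h$ are at least a universal constant times those of $h_M$. By (3), it suffices to bound $\mathbb E[h_M(W_1)h_M(W_2)]$ from below. Put
$$\pi(I)=\mathbb P\{|W_1|\vee|W_2|>M/2\mid I\}.$$

Suppose first that $\mathbb E\pi(I)>\varepsilon$. The difference $W_1-W_2$ is a sum of $G$ terms bounded by one, with independent random signs. Hence $\mathbb E(W_1-W_2)^2\le G$. From $2ab=a^2+b^2-(a-b)^2$ we get
$$2\,\mathbb E[h_M(W_1)h_M(W_2)]\ge\frac\varepsilon4-\frac G{M^2}=\frac\varepsilon8.$$

Suppose now that $\mathbb E\pi(I)\le\varepsilon$. Fix $y$ with $\kappa=\kappa(y)\ge2$, and add it to the first observation. Let $\kappa_1,\kappa_2$ count its good selected sites in blocks inside and outside $I$. Then $\kappa_1\wedge\kappa_2\ge\kappa/4$ with probability at least $1/2$. This follows from Chebyshev's inequality for $\kappa\ge8$ and by inspection otherwise. By Markov's inequality, with probability at least $1/4$ the set $I$ satisfies both
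$$\kappa_1\wedge\kappa_2\ge\kappa/4\qquad\text{and}\qquad\pi(I)\le e^{-8}/4.$$
Fix such an $I$, and let $\bar\zeta_1,\bar\zeta_2\in[0,1]$ be the averages of $\zeta_j$ over the two groups of sites.

If $j\in O_g$ is a good selected site, adding $y$ decreases $f_g$ by at least $q\zeta_j$. Thus, for $l=1,2$,
$$-D_yh_M(W_l)\ge\min\Big(\frac12,\frac{q\kappa}{4M}\Big)\,\bar\zeta_l\,\mathbf 1\{|W_l|\le M/2\}.$$
Both $\bar\zeta_1(\eta)$ and $\mathbb E[\bar\zeta_2(\eta_v)\mid\eta]$ are decreasing in $\eta$, so $\mathbb E[\bar\zeta_1(\eta)\bar\zeta_2(\eta_v)]\ge e^{-8}$. The integrand in (3) is consequently at least
$$\min\Big(\frac12,\frac{q\kappa}{4M}\Big)^2\big(e^{-8}-2\pi(I)\big)\ge\frac{e^{-8}q^2\kappa}{32M^2},$$
where we used $\kappa\le G\le M^2$. Average over $I$ and integrate in $y$. All omitted terms are nonnegative. ∎

**Proof of Theorem 1.** Given the thresholds $T=(T_j)$, the $n'$ values of $V$ are independent and lie in $[-1,1]$. By Hoeffding's inequality, each one-sided deviation of $\bar V$ from $\mathbb E[V\mid T]$ by more than $u$ has probability at most $\alpha/2$.

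(i) Given $T$ and $I$, the variables $W_1,W_2$ are independent and symmetric. Hence $\mathbb E[V\mid T]=0$.

(ii) The threshold $T_j$ is the $k$th smallest of $m\ge2k$ standard exponentials. By Rényi's representation it lies between $\Gamma/m$ and $2\Gamma/m$, where $\Gamma$ has the Gamma$(k,1)$ law. Therefore
$$\mathbb P\{T_j\le t\}\le(\sqrt e/2)^k\le e^{-k/6},\qquad\mathbb E\,e^{kT_j/(8t)}\le2^k.\tag{4}$$
By Jensen's inequality, the second bound also holds for the average of the thresholds in a block. So $T_j$ and this average each exceed $8t$ with probability at most $(2/e)^k\le e^{-k/6}$.

Suppose that neither does. Let $A$ contain each site of the block of $j$ independently with probability $q$. Since $t\le1/4$,
$$\mathbb E[\zeta_j\mid T]=\mathbb E_A\exp\big(-\mu\{y_l<T_l\text{ for some }l\in A\cup\{j\}\}\big)\ge e^{-8qpt-8t}\ge e^{-4}.$$
Thus each site is bad with probability at most $3e^{-k/6}$.

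Put $U=\int\nu_t\mathbf 1\{\nu_t\ge2\}\,d\mu$. By (1), $U\ge t\,\mathrm{SECO}_t(O)$. The selected sites do not depend on $T$, so Markov's inequality gives
$$\int(\nu_t-\kappa)\mathbf 1\{\nu_t\ge2\}\,d\mu\le U/4$$
outside an event of probability at most $12e^{-k/6}\le\alpha/2$. Pointwise,
$$\kappa\mathbf 1\{\kappa\ge2\}\ge\big(\nu_t-2(\nu_t-\kappa)\big)\mathbf 1\{\nu_t\ge2\}.$$
The integral in Lemma 1 is then at least $U/2$. Since $q^2t\,\mathrm{SECO}_t(O)/G\le q^2tp\le1$, we obtain
$$\mathbb E[V\mid T]\ge c\,\frac{q^2t}G\,\mathrm{SECO}_t(O)=\frac{c\,\mathrm{SECO}_t(O)}{16\,Gp^2t}.$$
This proves the confidence bound. Statement (2) follows from $u\le C\sqrt{k/n}$ and $pt\le C\max(1,kp/n)$.

(iii) Let $n_1(y),n_2(y)$ count the sites with $y_j<T_j$ in blocks inside and outside $I$. Then $|D_yh(W_l)|\le qn_l(y)/\sqrt G$. The set $I$ separates a cross pair with probability $1/2$, and there are two observations. Hence (3) gives
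$$\mathbb E[V\mid T]\le\frac{q^2}G\sum_{\text{cross pairs}}\mu\{y_a<T_a,\ y_b<T_b\}.$$
By (4), $\max_jT_j\le t'$ with probability at least $1-e^{-k/6}$. The claim follows. ∎

**Proof of Remark 1.** Here $q=1$ and $t=1/(4\tilde p)$. By (4), the largest threshold in a block is at most $8t(1+\ln p)$ with probability at least $1-e^{-k/6}$. On that event,
$$\mathbb E[\zeta_j\mid T]\ge\exp\{-8t\bar\theta(1+\ln p)\}\ge e^{-2}.$$
Also $\mathrm{SECO}_t(O)\le G\tilde p$. The rest of the proof is unchanged. ∎

**Upper bounds in Theorems 2 and 3.** Take $\alpha=1/4$ in Theorem 1, and use the trivial bound $S^*\le d$ when $n<4k$ or $p>n^{3/2}$. With known margins, take $m=0$, $t=1/(4p)$, $q=1$ and $T_j=2t$. Every site is then good, and the same proof gives $Cd/\sqrt n$. ∎

## Appendix B. Tools for the lower bounds

Our examples are built from *arrivals*, each consisting of a site and a positive time. Consider a Poisson process of finite clusters of arrivals, and let $X^{(j)}$ be the first arrival time at site $j$. Multiplying the intensity by $s$ raises the distribution function of $-\mathbf X$ to the power $s$. Thus $-\mathbf X$ satisfies Condition $\mathcal A$.

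In our examples, all sites have the same continuous increasing function $\Lambda(x)=-\ln\mathbb P\{X^{(j)}>x\}$. It is at most the mean number of arrivals at $j$ before time $x$. The only clusters meeting several blocks are *links*, made of one arrival at each site of a cross pair. By (1),
$$t\,\mathrm{SECO}_t(O)=\text{mean number of links with both times at most }\Lambda^{-1}(t).\tag{5}$$
There are $d(d-p)/2\ge d^2/4$ cross pairs. The arrival times always have joint densities, so $\mathbf X$ is absolutely continuous.

**Lemma 2.** *Let $P,Q$ be absolutely continuous laws on $\mathbb R^d$. Suppose that the rank matrices of their $n$-samples are within total variation distance $1/5$. For every test $\phi$, there are strictly increasing transformations of the coordinates after which its two errors under $P$ and $Q$ sum to more than $1/2$.*

*Proof.* We may assume that the laws live on $(0,1)^d$. Fix $\delta>0$ and cut $(0,1)$ into $N$ equal cells. For large $N$, averaging either sample density over products of cells changes its law by at most $\delta$ in total variation. For large $N$ also, two observations of some coordinate share a cell with probability at most $\delta$. Under the averaged laws, the positions within cells are independent uniform variables, independent of the cells.

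For a set of integers $A=\{a_1<\dots<a_{nd}\}$ and a rank matrix $R$, put
$$\Phi(A,R)=\mathbb E\,\phi\big((a_{(j-1)n+R_{ij}}+U_{ij})_{i,j}\big),$$
where the $U_{ij}$ are independent and uniform on $(0,1)$. Colour $A$ by the vector $(\lfloor\Phi(A,R)/\delta\rfloor)_R$. There are finitely many colours. By Ramsey's theorem, some infinite set $\{b_1<b_2<\cdots\}$ has all its $nd$-subsets of one colour. On these subsets, $\Phi(A,R)$ is within $\delta$ of a function $\Phi_0(R)\in[0,1]$.

Map the $l$th cell of coordinate $j$ increasingly and affinely onto $[b_{(j-1)N+l},\,b_{(j-1)N+l}+1)$. Under either law, the mean of $\phi$ on the transformed sample is within $4\delta$ of $\mathbb E\Phi_0(R)$. The errors therefore sum to at least $4/5-8\delta$. ∎

These transformations preserve the copula and the continuity of the margins. It is therefore enough to compare laws of ranks.

Let $\mathrm{NB}(\lambda)$ be the negative binomial law of mean $\lambda$ with weights
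$$\pi(x)=\binom{x+2}2(1-\rho)^3\rho^x,\qquad\rho=\frac\lambda{\lambda+3}.$$
It is a compound Poisson law.

**Lemma 3.** *Let $N\sim\mathrm{NB}(\lambda)$ and $H=N/\{\rho(N+2)\}-1$. For bounded $F$,*
$$\mathbb E[F(N+1)-F(N)]=\mathbb E[F(N)H],\qquad\mathbb EH=0,\qquad\mathbb EH^2\le\frac9{\lambda(\lambda+3)}.$$

*Proof.* We have $1+H=\pi(N-1)/\pi(N)$, which gives both identities. It also gives
$$\rho\,\mathbb E(1+H)^2=\mathbb E\frac{N+1}{N+3}\le\mathbb E\frac N{N+2}+\mathbb E\frac2{(N+1)(N+2)}=\rho+(1-\rho)^2.$$
Thus $\mathbb EH^2\le(1-\rho)^2/\rho$, which is the stated bound. ∎

## Appendix C. Dependence that ranks cannot detect

**Lemma 4.** *Let $K\ge0$ be an integer and $\varepsilon=1/\{3(K+1)^2\}$. Let $\omega_0$ be the density of the Clayton copula $uv/(u+v-uv)$. There is a symmetric copula density $\omega$ such that $0\le\omega-\varepsilon\omega_0\le2$ and*
$$\int_0^1\omega(u,v)Q(v)\,dv=\int_0^1Q(v)\,dv\tag{6}$$
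*for all $u\in(0,1)$ and all polynomials $Q$ of degree at most $K$.*

*Proof.* Identify kernels with operators on $L^2(0,1)$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $K$. Its Legendre expansion gives $|\Pi(u,v)|\le\sum_{l\le K}(2l+1)=(K+1)^2$. Define
$$\omega=1+\varepsilon\,(\omega_0-\Pi\omega_0-\omega_0\Pi+\Pi\omega_0\Pi).$$
The bracket is the kernel of $(\mathrm{Id}-\Pi)\omega_0(\mathrm{Id}-\Pi)$, which proves (6). Taking $Q=1$ shows that the margins are uniform.

Since $\omega_0$ has uniform margins, the kernels $\Pi\omega_0$ and $\omega_0\Pi$ are bounded by $(K+1)^2$. For $(U,V)$ with density $\omega_0$, the Cauchy–Schwarz inequality gives
$$|\Pi\omega_0\Pi(u,v)|=|\mathbb E\,\Pi(u,U)\Pi(V,v)|\le\sqrt{\Pi(u,u)\Pi(v,v)}\le(K+1)^2.$$
Hence $|\omega-\varepsilon\omega_0-1|\le1$. ∎

**Proposition 1.** *Let $L\ge1$ and $K\ge0$ be integers such that $x_0=2^{-L}\le1/(2n)$ and $d(nx_0)^{K+2}\le1/3000$. Then*
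$$S^*\ge\frac{c\,d}{(K+1)^2}\min\Big\{1,\frac{1+px_0}{\sqrt{nL}}\Big\}.$$

*Proof.* **Construction.** Cut $(0,1]$ into the bins $B_0=(0,x_0]$ and $B_l=(2^{l-1}x_0,2^lx_0]$, $1\le l\le L$. Set
$$s_0=\frac1d\min\Big\{\frac14,\ \frac{px_0+3}{70\sqrt{n(L+1)}}\Big\}.$$
For $s\in[0,s_0]$, the model $P_s$ superposes the following independent components.

- (a) Each site receives Poisson arrivals at rate one on $(0,\infty)$.
- (b) For each block and each bin $B$, there are $\mathrm{NB}(p|B|)$ arrivals, with independent uniform sites in the block and uniform times in $B$.
- (c) For each cross pair and each bin $B$, there are Poisson$(s|B|)$ links, whose two times are independent and uniform in $B$.
- (d) Each site receives further Poisson arrivals at rate $(s_0-s)(d-p)$ on $(0,1]$.

Component (b) is a Poisson process of clusters because the negative binomial law is compound Poisson. Under $P_0$ the blocks are independent. Our alternative $P^\star$ is $P_{s_0}$ with one change: the two times of a link in $B_0$, divided by $x_0$, have the density $\omega$ of Lemma 4.

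**Separation.** We have $x\le\Lambda(x)\le3x$. For $t\le1$, the point $x=\Lambda^{-1}(t)$ thus lies in $[t/3,t]$. Consider the mean number of links on one cross pair with both times at most $x$.

If $x\le x_0$, it is at least $s_0\varepsilon x/2$, since the Clayton copula is at least $u/2$ at $(u,u)$. If $x>x_0$, it is at least $s_0x/2$, since the bins below $x$ have total length at least $x/2$. By (5), under $P^\star$,
$$\mathrm{SECO}_t(O)\ge\varepsilon s_0d^2/24\qquad\text{for all }t\in(0,1].\tag{7}$$

The clusters in (b) have finite mean size and $\omega-\varepsilon\omega_0$ is bounded. Hence, as $x\to0$,
$$-\frac1x\ln P^\star\{\mathbf X>x\mathbf z\}\longrightarrow\big(2+s_0(d-p)\big)\sum_jz_j-\varepsilon s_0\sum_{\text{cross pairs}}\frac{z_az_b}{z_a+z_b}.$$
So $P^\star$ has a stable tail dependence function. The same holds for $P_0$, without the last sum.

**From $P_0$ to $P_{s_0}$.** For observation $i$, block $g$ and bin $B$, let $N_{igB}$ be the number of arrivals of types (b) to (d). Given these counts, their sites and times are independent and uniform, whatever the value of $s$. It suffices to compare the laws of the counts.

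Let $F$ be a function of the counts with values in $[0,1]$. Let $D_{igB}F$ be its increment when $N_{igB}$ increases by one. Differentiating the Poisson means in (c) and (d), and then applying Lemma 3 to the counts in (b), gives
$$\frac d{ds}\mathbb E_sF=\sum_{i,B}p^2|B|\sum_{g<g'}\mathbb E_s[D_{igB}D_{ig'B}F]=\mathbb E_s\Big[F\sum_{i,B}p^2|B|\sum_{g<g'}H_{igB}H_{ig'B}\Big].$$
The variables $H_{igB}$ are independent and centred, so the products are orthogonal. Therefore
$$\Big|\frac d{ds}\mathbb E_sF\Big|^2\le\frac{81}2\,nd^2\sum_B\frac1{(p|B|+3)^2}\le\frac{49\,nd^2(L+1)}{(px_0+3)^2}.$$
By the choice of $s_0$, the samples from $P_0$ and $P_{s_0}$ are within total variation distance $1/10$.

**From $P_{s_0}$ to $P^\star$.** Condition on everything in the $n$ observations except the times of the arrivals in $B_0$. This information has the same law in both models. Given it, the ranks are determined by the order of the $B_0$-arrivals at each site, pooled over the observations.

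Form the multigraph on the sites whose edges are the links in $B_0$. Each cross pair carries a Poisson number of edges, with mean $ns_0x_0\le1/(4d)$. The expected number of cycles, including double edges, is at most
$$\sum_{l\ge2}\frac{4^{-l}}{2l}\le\frac1{48}.$$

Let $Y$ be the number of $B_0$-arrivals at a given site. It is the sum of a Poisson variable of mean at most $2nx_0$ and of $n$ independent $\mathrm{NB}(x_0)$ variables. With $z=1/(nx_0)$,
$$\mathbb Ez^Y\le e^2\big(1-x_0z/3\big)^{-3n}\le e^4.$$
So the probability that some site has more than $K+1$ such arrivals is at most $de^4(nx_0)^{K+2}<1/50$.

Suppose that the graph is a forest and that no site has more than $K+1$ such arrivals. We claim that the orders have exactly the same joint law in the two models.

Prescribe an order at every site, and rescale the times to $(0,1)$. Under $P^\star$, the probability of these orders is the integral of their indicator against a product of factors $\omega(u,v)$, one per edge. Take a leaf, and let $v$ be the time of its only linked arrival. Integrating out the other times at this site gives
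$$Q(v)=\frac{v^a(1-v)^b}{a!\,b!},$$
where $a$ and $b$ count the arrivals prescribed before and after $v$. As $a+b\le K$, identity (6) allows us to replace the factor of this edge by $1$. Delete the edge and repeat. When no edge is left, we have the probability under $P_{s_0}$. This proves the claim.

The rank laws under $P_0$ and $P^\star$ are thus within $1/10+1/48+1/50<1/5$. Lemma 2 and (7) complete the proof. ∎

**Proof of Theorem 2.** The upper bound was proved in Appendix A, and it implies (i). For the lower bound, apply Proposition 1 with $L=\lceil\log_2(2n)\rceil$ and $K=\lceil\log_2(3000d)\rceil$.

For (ii), take $L=\lceil(1+\delta/2)\log_2n\rceil$ and $K=\lceil2A/\delta\rceil$. Then $nx_0\le n^{-\delta/2}$ and $d(nx_0)^{K+2}\le n^{-\delta}$, so Proposition 1 applies for large $n$. Moreover $px_0/\sqrt{nL}\to\infty$. ∎

## Appendix D. Lower bounds for max-stable laws

We prove the lower bounds in Theorem 3. For $p\le n$, part (ii) follows from part (i), so we assume $p>n$ when proving (ii).

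**Construction.** Fix an integer $J\ge0$ and a rate $w>0$. For a finite signed measure $\nu$ on $(0,\infty)$, put
$$\mathcal K\nu(x)=\int\sigma^{-1}\mathbf 1\{\sigma\le x\le2\sigma\}\,\nu(d\sigma).$$
We identify a function with the measure having it as density. The density $f_z=\mathcal K^{J+1}\delta_z$ is supported in $[z,2^{J+1}z]$ and bounded by $1/z$. For $0\le s\le s_0\le1/d$, the model $Q_s$ superposes the following independent components.

- (a) Each site receives Poisson arrivals at rate one.
- (b) Each block has $J$ Poisson processes of *epochs* on $(0,\infty)$, each of rate $w$. An epoch $\sigma$ of the $l$th process produces $\mathrm{NB}(p/w)$ independent arrivals, with uniform sites in the block and times of density $\mathcal K^{J+1-l}\delta_\sigma$.
- (c) Each cross pair has Poisson epochs $z$ at rate $s$. Each produces a link with two independent times of density $f_z$.
- (d) Each site has Poisson epochs $z$ at rate $(s_0-s)(d-p)$. Each produces one arrival of density $f_z$.

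Dilating all times by a factor divides the intensity by that factor. Hence $-\mathbf X$ has an extreme value copula. The margins of $\mathbf X$ are exponential, with a rate in $[1,J+2]$ that does not depend on $s$. The blocks are independent under $Q_0$, while (5) gives
$$\mathrm{SECO}(O)\ge c_J\,s_0d^2\qquad\text{under }Q_{s_0}.\tag{8}$$

Put $z_-=1/(100nd)$ and $z_+=\ln(100nd)$. For (i), take $J=0$, $\gamma=1$ and $x_0=z_-$. For (ii), take $J$ with $J/(2J+1)\ge1/2-\delta$, and set
$$\gamma=(p/n)^{-J/(2J+1)},\qquad w=p\gamma,\qquad x_0=\gamma/n.$$
In the latter case $wx_0\ge1$, $(wx_0)^{-J}=\gamma$ and $p\gamma\ge1$.

**Interpolation.** Delete the epochs of types (c) and (d) outside $[z_-,z_+]$. This changes the sample with probability at most $ndz_-+nde^{-z_+}=1/50$. From now on we work with the truncated models.

Let $F$ take values in $[0,1]$. It is a function of the sample for (i), and a function of the ranks for (ii). Define
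$$D_{ig}(f)F=\frac1p\sum_{a\in O_g}\int f(x)\,\big(F^{+(i,a,x)}-F\big)\,dx,$$
where the superscript adds the arrival $(a,x)$ to observation $i$. Differentiating the finite Poisson intensities gives
$$\frac d{ds}\mathbb E_sF=p^2\sum_i\sum_{g<g'}\int_{z_-}^{z_+}\mathbb E_s\big[D_{ig}(f_z)D_{ig'}(f_z)F\big]\,dz.\tag{9}$$
We shall construct scores $H_{ig}(z)$, depending only on block $g$, such that
$$\mathbb E[D_{ig}(f_z)F]=\mathbb E[F\,H_{ig}(z)]\tag{10}$$
conditionally on the links and on the other blocks.

**Scores for $z\ge x_0$.** Let $v_0=\mathcal K\delta_z$. For $1\le l\le J$, define
$$\nu_l=\frac1w\sum_\sigma v_{l-1}(\sigma)\,\delta_\sigma,\qquad v_l=\mathcal K(v_{l-1}-\nu_l),$$
where $\sigma$ runs over the $l$th epoch process of observation $i$ and block $g$. Telescoping gives
$$f_z=\sum_{l=1}^J\mathcal K^{J+1-l}\nu_l+v_J.$$
All the $v_l$ are supported in $[z,2^{J+1}z]$. The variance formula for Poisson sums yields
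$$\mathbb E\|v_l\|_2^2=\frac1w\,\mathbb E\int\frac{v_{l-1}(\sigma)^2}\sigma\,d\sigma,\qquad\text{so}\qquad\mathbb E\|v_l\|_2^2\le z^{-1}(wz)^{-l}.$$

Let $H_\sigma$ be the variable of Lemma 3 for the count at epoch $\sigma$. Let $\tilde\eta_{ia}$ be the compensated process of type (a) arrivals at site $a$ in observation $i$. Condition on the epochs. By Lemma 3 and Mecke's formula, (10) holds with $H_{ig}(z)=A_{ig}(z)$, where
$$A_{ig}(z)=\frac1w\sum_{l=1}^J\sum_\sigma v_{l-1}(\sigma)H_\sigma+\frac1p\sum_{a\in O_g}\int v_J\,d\tilde\eta_{ia}.$$
These variables are centred, independent over $(i,g)$, and independent of the links. Their terms are orthogonal given the epochs, so
$$\mathbb EA_{ig}(z)^2\le\frac1{pz}\Big(\frac{9Jw}p+(wz)^{-J}\Big)\le\frac{C_J\gamma}{pz}.\tag{11}$$

**Scores for $z<x_0$.** This case occurs only in (ii). The function $b_z=f_z-f_{x_0}$ has integral zero and satisfies $\|b_z\|_2^2\le2/z$. It is supported in $(0,x_1]$, where $x_1=2^{J+1}x_0$.

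Let $e_{ia}$ indicate that some observation other than $i$ has an arrival at $a$ in $(0,x_1]$. If $e_{ia}=0$, the ranks after adding $(i,a,x)$ are the same for all $x\le x_1$. Such a site contributes nothing to $D_{ig}(b_z)F$. By Mecke's formula, (10) holds with
$$H_{ig}(z)=A_{ig}(x_0)+A'_{ig}(z),\qquad A'_{ig}(z)=\frac1p\sum_{a\in O_g}e_{ia}\int b_z\,d\tilde\eta_{ia}.$$

Let $Y_g$ count the link arrivals in block $g$ before time $x_1$, over all observations. It is Poisson with mean at most $npx_1=2^{J+1}p\gamma$. The other arrivals at a site before time $x_1$ have mean number at most $(J+2)nx_1$. Hence
$$\mathbb E[A'_{ig}(z)^2\mid\text{links}]\le\frac2{pz}\Big((J+2)nx_1+\frac{Y_g}p\Big).$$
Since $p\gamma\ge1$, the bracket has $L^2$ norm at most $C_J\gamma$. The blocks are independent given the links. Together with (11) and the Cauchy–Schwarz inequality, this gives
$$\|H_{ig}(z)H_{ig'}(z)\|_{L^2}\le\frac{C_J\gamma}{pz}\qquad\text{for }g\ne g',\ z\in[z_-,z_+].\tag{12}$$

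**Orthogonality.** Given the links, every $H_{ig}(z)$ is centred. We claim that $H_{ig}(z)$ and $H_{i'g}(z')$ are also conditionally orthogonal for $i\ne i'$.

The $A$ parts are independent. Moreover, $H_{i'g}(z')$ depends on observation $i$ only through the set of sites having an arrival in $(0,x_1]$. Given the numbers of type (a) arrivals in this interval, their times are uniform. As $\int b_z=0$, the variable $A'_{ig}(z)$ remains centred under this conditioning. It is therefore orthogonal to $H_{i'g}(z')$. Exchanging $i$ and $i'$ in this argument disposes of the remaining term and proves the claim.

By conditional independence of the blocks, the variables $\int H_{ig}(z)H_{ig'}(z)\,dz$, indexed by $i$ and $g<g'$, are orthogonal.

**End of the proof.** Apply (10) twice in (9). Orthogonality, Minkowski's inequality and (12) give
$$\Big|\frac d{ds}\mathbb E_sF\Big|\le p^2G\sqrt n\int_{z_-}^{z_+}\frac{C_J\gamma}{pz}\,dz\le C_J\,d\sqrt n\,\gamma\ln(nd).$$
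Choose
$$s_0=\frac1d\min\Big\{1,\ \frac1{10\,C_J\sqrt n\,\gamma\ln(nd)}\Big\}.$$
Restoring the deleted epochs, the means of $F$ under $Q_0$ and $Q_{s_0}$ differ by at most $1/10+2/50<1/5$.

In case (i), this compares the full samples of two laws with the same margins, and (8) gives the bound. In case (ii), it compares the ranks, and the bound follows from (8) and Lemma 2. ∎
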